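\documentclass[reqno]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\G}{{\mathcal G}}
\newcommand{\diag}{\mathop{\mathrm{diag}}\nolimits}
\newcommand{\tr}{\mathop{\mathrm{tr}}\nolimits}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\providecommand{\keywords}[1]{\textbf{\textit{Keywords---}} #1}

\begin{document}

\title{$E$-optimal BIBD-extended designs for almost all large integer replications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
John and Mitchell conjectured that $A$-, $D$- and $E$-optimal block designs are regular graph designs (RGDs) whenever RGDs exist. Cheng proved this for the first two criteria when the number of blocks is large. For the $E$-criterion, the optimal designs with many blocks have been studied mainly for up to $15$ treatments and in special families.

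Consider $v$ treatments in $b$ blocks of fixed size $k$. Let $r=\lfloor bk/v\rfloor$ and $r(k-1)=\lambda(v-1)+\delta$ with $0\leq\delta<v-1$. The smallest non-trivial Laplacian eigenvalue of any design is less than $\lambda v+\delta+1$. We show that some design reaches $\lambda v+\delta-4$, provided that $v\geq k+2$ and $\lambda$ exceeds a constant depending only on $k$.

For $bk=vr$ and $v,\lambda\to\infty$ we find the $E$-optimal value exactly for all but $o(v)$ values of $\delta$. It is $\lambda v+\delta-\min\{k-1,3\}$ if $\delta/v>(7-\sqrt5)/22$, and $\lambda v+\delta-\min\{k-1,4\}$ otherwise. For these parameters RGDs exist but none is $E$-optimal, and if $k\leq3$ then no $E$-optimal design is equireplicate.

\keywords{$E$-optimality, Incomplete block design, Regular graph design, BIBD-extended design, Algebraic connectivity, Integral lattice}
\end{abstract}

\section{Introduction and Preliminaries}\label{intro}

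An experimenter who compares $v$ treatments in $b$ blocks of size $k<v$ must decide which treatments to place in which block. Such an allocation is a \emph{block design}. We work with the usual model, in which block and treatment effects are additive and the errors are uncorrelated with equal variance. Our aim is to find designs for which the worst estimated treatment contrast is estimated as well as possible. For background we refer to \cite{SS89,BC09}.

Let $N_d$ be the $v\times b$ incidence matrix of a design $d$. Its row sums $r_1,\ldots,r_v$ are the \emph{replications}, and the off-diagonal entries $\lambda_{ij}$ of $N_dN_d^T$ are the \emph{concurrences}. The design is \emph{binary} if $N_d$ is a $(0,1)$-matrix, and \emph{equireplicate} if all $r_i$ are equal. Competing designs are not assumed to have either property. The \emph{Laplacian matrix}
\[
L_d=k\diag(r_1,\ldots,r_v)-N_dN_d^T
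\]
is $k$ times the information matrix. It is also the Laplacian matrix of the \emph{concurrence graph}, which has $\lambda_{ij}$ edges between $i$ and $j$. Its $i$th diagonal entry is at most $(k-1)r_i$, with equality for binary designs. We write $I_v$ and $J_v$ for the identity and the all-$1$-matrix, and we call an eigenvalue \emph{non-trivial} if it has an eigenvector orthogonal to the all-$1$-vector. Let $\rho(d)$ be the smallest non-trivial eigenvalue of $L_d$. The largest variance of the estimator of a normalized contrast is proportional to $1/\rho(d)$, and a design that maximizes $\rho(d)$ for given $v,b,k$ is \emph{$E$-optimal}. The $A$- and $D$-criteria use the harmonic and geometric means of the non-trivial eigenvalues instead.

Throughout, the integers $r,p,\lambda,\delta$ are defined by
\[
bk=vr+p,\quad 0\leq p<v,\qquad r(k-1)=\lambda(v-1)+\delta,\quad 0\leq\delta<v-1.
\]
The matrix $L_d-\rho(d)(I_v-J_v/v)$ has non-negative diagonal, and some $r_i$ is at most $r$. This gives the classical bound
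\begin{equation}\label{classical}
\rho(d)\leq\frac{vr(k-1)}{v-1}=\lambda v+\delta+\frac{\delta}{v-1}.
\end{equation}
We therefore measure a design by its \emph{loss}
\[
\varepsilon(d)=\lambda v+\delta-\rho(d),
\]
which is always greater than $-1$.

A binary design in which all concurrences are equal is a \emph{balanced incomplete block design} (BIBD), and BIBDs are optimal on all three criteria \cite{Kie75}. Adding the blocks of a BIBD to a design $d$ gives a \emph{BIBD-extended} design. This increases $\lambda$ and leaves $p$, $\delta$ and the loss unchanged. A \emph{regular graph design} (RGD) is a binary equireplicate design whose concurrences are all $\lambda$ or $\lambda+1$. The pairs with concurrence $\lambda+1$ form a simple $\delta$-regular graph, and the loss is the second largest adjacency eigenvalue of this graph.

John and Mitchell \cite{JM77} conjectured that $A$-, $D$- and $E$-optimal designs are RGDs whenever RGDs exist. There are counterexamples \cite{Con86,Bai07}, but Cheng \cite{Che92} proved the conjecture for the $A$- and $D$-criteria when $b$ is large in terms of $v$ and $k$. Cakiroglu and Cameron \cite{CC19} studied how many copies of a BIBD are needed for this, and which designs are optimal afterwards.

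These arguments do not apply to the $E$-criterion, because adding a BIBD does not change the order of two designs. $E$-optimality has been proved for various families, including group divisible designs with $\lambda_2=\lambda_1+1$ and designs close to them \cite{Che80,Jac80,Con81}. The work closest to ours is that of Morgan \cite{Mor07}. He studied the \emph{discrepancy matrices} of binary equireplicate designs, which have zero diagonal and off-diagonal entries $\lambda_{ij}-\lambda$, and obtained a nearly complete solution for $v\leq15$. The matrices in his catalogue have no entry below $-1$. For large $v$, random regular graphs give loss $O(\sqrt v)$ \cite{TY19}, and we know of no better bound that covers all $\delta$. In the other direction, Jin, Milojevi\'c, Tomon and Zhang \cite[Theorem 1.6]{JMTZ25} showed that a simple $\delta$-regular graph has second eigenvalue at least $v^{1/4-o(1)}$, unless $\delta/v$ is close to one of the numbers $1-1/j$ with $j\in\mathbb N$.

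We will show that the loss of an optimal design with many blocks does not grow with $v$ at all. For $v\geq k+2$ and $\lambda\geq\lambda_0(k)$ it is at most $4$ (Theorem \ref{upper}). Let
\[
\varphi=\frac{1+\sqrt5}{2},\qquad \alpha^*=\frac1{3+\varphi}=\frac{7-\sqrt5}{22}=0.2165\ldots
\]
Our main result, Theorem \ref{main}, concerns the setting $p=0$ of John and Mitchell. For fixed $k$, large $v$ and $\lambda$, and all but $o(v)$ values of $\delta$, the least possible loss is exactly
\[
\min\{k-1,3\}\ \text{ if }\ \delta/v>\alpha^*,\qquad \min\{k-1,4\}\ \text{ if }\ \delta/v<\alpha^*.
\]
It follows that for the $E$-criterion the conjecture fails for almost all of these parameters, however many copies of a BIBD are added.

In Section \ref{matrices} we translate the problem into one about positive semidefinite integer matrices. The designs are constructed in Section \ref{construction}. Section \ref{limits} contains the obstruction to doing better, and in Section \ref{optimal} we combine the two.

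Several of the ideas have precedents. The construction uses a recursion on trees, similar to the one Shearer \cite{She89} used for limit points of spectral radii. R\"odl and Sidorenko \cite{RS95} used eigenvalues to show that Tur\'an densities of multigraphs can fail to jump once multiplicity $4$ is allowed, which is a related phenomenon. The use of root systems goes back to \cite{CGSS76}, and lattices generated by vectors of squared length $3$ are used in \cite{KYY18}. Lemma \ref{limit} is a simple form of the representation in \cite{DS82}.

\section{BIBD-extended designs and integer matrices}\label{matrices}

For positive integers $v$ and $m$, a \emph{$(v,m)$-matrix} is a symmetric positive semidefinite integer matrix $H$ of order $v$ with all row sums equal to $m$. Its diagonal entries are at least $1$, and the largest of them bounds the absolute value of every entry. The matrix $H-(m/v)J_v$ is again positive semidefinite.

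For a design $d$ and an integer $e\geq0$ let
\begin{equation}\label{defH}
H_e(d)=L_d-(\lambda v+\delta-e)I_v+(\lambda+1)J_v.
\end{equation}

\begin{lemma}\label{dictionary}
The matrix $H=H_e(d)$ is a $(v,v-\delta+e)$-matrix if and only if $\varepsilon(d)\leq e$, and it is positive definite if and only if $\varepsilon(d)<e$. Its entries satisfy
\[
H_{ii}\leq e+1+(k-1)(r_i-r),\qquad H_{ij}=\lambda+1-\lambda_{ij}\quad(i\neq j).
\]
\end{lemma}
\begin{proof}
The row sums are $v-\delta+e>0$, and the smallest non-trivial eigenvalue is $e-\varepsilon(d)$. For the diagonal, use $\lambda v+\delta=r(k-1)+\lambda$.
\end{proof}

To return from matrices to designs we need to know which multigraphs are concurrence graphs. Let $\G$ be a loopless multigraph on $v$ vertices with $g_{ij}$ edges between $i$ and $j$. It is the concurrence graph of a binary design with block size $k$ precisely when the system
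\begin{equation}\label{blocks}
\sum_{Q\ni i,j}w_Q=g_{ij}\qquad(i\neq j),
\end{equation}
with one unknown for each $k$-set $Q$, has a solution in non-negative integers. Call $\G$ \emph{divisible} if $k-1$ divides every degree and $\binom k2$ divides the number of edges. We use two known results about divisible $\G$, for $k\geq3$.
\begin{itemize}
\item If $v\geq k+2$, then (\ref{blocks}) has an integer solution \cite{GJ73,Wil73}.
\item Let $\theta>0$ and let $v$ be sufficiently large in terms of $k$ and $\theta$. If (\ref{blocks}) has a real solution with $\theta\leq v^{k-2}w_Q\leq1/\theta$ for all $Q$, then it has a solution in non-negative integers. This is a special case of \cite[Theorem 1.10]{Kee14}; the extendability hypothesis there holds because every pair of vertices is joined.
\end{itemize}

\begin{lemma}\label{decomposition}
For $k\geq2$ and $c\geq1$ there exists $\lambda_0$ with the following property. If $v\geq k+2$, $\lambda\geq\lambda_0$ and $\G$ is divisible with $|g_{ij}-\lambda|\leq c$ for all $i\neq j$, then $\G$ is the concurrence graph of a binary design with block size $k$.
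\end{lemma}
\begin{proof}
This is trivial for $k=2$, so let $k\geq3$ and $B=\binom{v-2}{k-2}$. Adding $1$ to every $w_Q$ adds $B$ to every $g_{ij}$. For fixed $v$ there are only finitely many $\G$ up to this operation, so the first result above gives a bound $\lambda_0$ for each $v$. Hence we may assume that $v$ is large in terms of $k$ and $c$.

Write $g_{ij}-\lambda=a+(a_i+a_j)+a_{ij}$, where $a$ is the mean of the left-hand side and $a_i=\frac1{v-2}\sum_{j\neq i}(g_{ij}-\lambda-a)$. Then $\sum_ia_i=0$ and $\sum_{j\neq i}a_{ij}=0$, and the three components are bounded by $c$, $6c$ and $8c$. For a function $y$ on pairs, let $y(Q)$ be its sum over the pairs in $Q$. The linear map $y\mapsto\big(B^{-1}\sum_{Q\ni i,j}y(Q)\big)_{ij}$ multiplies the three components by
\[
\binom k2,\qquad\frac{(k-1)(v-k)}{v-2},\qquad\frac{(v-k)(v-k-1)}{(v-2)(v-3)},
\]
respectively, and these numbers are at least $1/2$. So (\ref{blocks}) has a solution $w_Q=(\lambda+y(Q))/B$ with $|y_{ij}|\leq30c$, and thus $|y(Q)|\leq15ck^2$.

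For $15ck^2+1\leq\lambda\leq15ck^2+1+k(k-1)$ the second result now applies, with $\theta$ depending only on $k$ and $c$. It also provides a BIBD with concurrence $k(k-1)$, and adding copies of this BIBD covers all larger $\lambda$.
\end{proof}

\begin{proposition}\label{realize}
For $k\geq2$ and $c\geq1$ there exists $\lambda_0$ such that the following holds whenever $v\geq k+2$ and $\lambda\geq\lambda_0$. Let $H$ be a $(v,v-\delta+e)$-matrix with diagonal entries at most $c$. Let $r_1,\ldots,r_v$ be integers with sum $bk$ such that all the numbers
\[
u_i=e+1+(k-1)(r_i-r)-H_{ii}
\]
lie in $[0,c]$. Then $\sum u_i$ is even, and there is a design with replications $r_i$ and loss at most $e$. If $2\max u_i\leq\sum u_i$, then the design can be chosen to be binary.
\end{proposition}
\begin{proof}
Let $L=H+(\lambda v+\delta-e)I_v-(\lambda+1)J_v$. Its non-trivial eigenvalues are at least $\lambda v+\delta-e$. It is a symmetric integer matrix with zero row sums, so its trace is even. As $L_{ii}=(k-1)r_i-u_i$, the sum $\sum u_i=bk(k-1)-\tr L$ is even.

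If $2\max u_i\leq\sum u_i$, there is a loopless multigraph $\mathcal U$ with degrees $u_i$, and we put $t=0$. Otherwise let $u_1$ be the maximum, put $2t=u_1-\sum_{i>1}u_i$, and let $\mathcal U$ have $u_i$ edges between $1$ and each $i>1$. Adding the Laplacian matrix $L_{\mathcal U}$ does not decrease any eigenvalue, so it suffices to realize $L+L_{\mathcal U}$.

Take $t$ blocks, each containing treatment $1$ twice and $k-2$ other treatments once. Each contributes $2(k-1)-2$ to the first diagonal entry. Subtracting their Laplacian matrices from $L+L_{\mathcal U}$ leaves a matrix with diagonal entries $(k-1)r_i'$, where the $r_i'$ are the remaining replications and $\sum r_i'=(b-t)k$. Its off-diagonal entries are within $3c+1$ of $-\lambda$. For large $\lambda$ it is therefore the Laplacian matrix of a divisible multigraph, and Lemma \ref{decomposition} applies.
\end{proof}

\section{BIBD-extended designs with loss at most $4$}\label{construction}

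\subsection{Equal and nearly equal replications}

We need $(v,m)$-matrices whose diagonal is bounded, whatever the arithmetic of $v$ and $m$. We build them from matrices in which some rows are allowed to sum to zero. For positive integers $\ell,m,h$, an \emph{$(\ell,m;h)$-piece} is a symmetric positive semidefinite integer matrix consisting of
\begin{itemize}
\item $\ell$ \emph{main} rows, each with sum $m$ and diagonal entry at most $h$, and
\item any number of \emph{null} rows, each with sum $0$ and diagonal entry at most $3$.
\end{itemize}
Let $\nu_h(\ell,m)$ be the least number of null rows in such a piece, or $\infty$ if there is none. It is non-increasing in $h$.

\begin{lemma}\label{rules}
\begin{enumerate}
\item $\nu_h(\ell_1+\ell_2,m)\leq\nu_h(\ell_1,m)+\nu_h(\ell_2,m)$.
\item $\nu_{h+1}(\ell,m+\ell)\leq\nu_h(\ell,m)$.
\item If $\ell'=h\ell-m>0$, then $\nu_h(\ell,m)\leq\ell'+\nu_3(\ell',\ell)$.
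\item If $m\geq2$, then $\nu_3(\lfloor m/2\rfloor,m)=\nu_3(\lfloor3m/4\rfloor,m)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}
\item Take a direct sum.
\item Add $J_\ell$ to the principal submatrix on the main rows.
\item Write an $(\ell',\ell;3)$-piece as the Gram matrix of vectors $y_j$, and let $u=\sum y_j$. Then $\ip{y_j}{u}$ is $\ell$ for main rows and $0$ for null rows, so $|u|^2=\ell\ell'$. Let $x=z-u/\ell$, where $z$ is orthogonal to all $y_j$ and $|z|^2=m/\ell$. Then $|x|^2=h$, and $\ip{x}{y_j}$ is $-1$ for main rows and $0$ for null rows. Consider the Gram matrix of $\ell$ copies of $x$ together with the $y_j$. The rows of $x$ have sum $h\ell-\ell'=m$, and all other rows have sum $0$.
\item Let $q\in\{1,3\}$, $\ell=\lfloor qm/(q+1)\rfloor$ and $a=m-\ell=\lceil m/(q+1)\rceil$. Then $q(a-1)\leq\ell\leq qa$, so $\ell$ is a sum of $q$ terms equal to $a$ or $a-1$. The corresponding direct sum of matrices $J_a$ and $J_{a-1}+I_{a-1}$ shows that $\nu_2(\ell,a)=0$. Now apply part 2.\qedhere
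\end{enumerate}
\end{proof}

We refer to these statements as rules 1--4. Rule 3 with $h=3$ replaces the ratio $z=\ell/m$ by $3-1/z$. The smaller fixed point of this map is $\varphi^{-2}=0.3819\ldots$, which is how the golden ratio enters.

\begin{lemma}\label{pieces}
If $\ell>\varphi^{-2}m$, then $\nu_3(\ell,m)\leq\ell+m-2$. The inequality is strict if $\ell\geq m\geq2$.
\end{lemma}
\begin{proof}
We use induction on $m$, and for fixed $m$ on $\ell$. The identity matrix gives $\nu_3(\ell,1)=0$, so let $m\geq2$. Rule 3 and the induction hypothesis show that
\begin{equation}\label{step}
\nu_h(\ell_1,a)\leq(2h+1)\ell_1-2a-2\qquad\text{if }\ell_1<m\text{ and }(h-\varphi^{-2})\ell_1>a\geq1.
\end{equation}
For $h=1,2,3$ the factor $h-\varphi^{-2}$ equals $\varphi^{-1},\varphi,\varphi^2$.

\emph{Case 1: $\ell\geq m$.} Let $g=\lfloor m/2\rfloor$. As $\ell-g\geq m/2$, rules 1 and 4 give
\[
\nu_3(\ell,m)\leq\nu_3(\ell-g,m)\leq\ell-g+m-2<\ell+m-2.
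\]

\emph{Case 2: $\ell\leq m/2$.} By (\ref{step}), $\nu_3(\ell,m)\leq7\ell-2m-2\leq\ell+m-2$.

\emph{Case 3: $\varphi^{-1}m<\ell<m$.} Let $a=m-\ell$, so that $\ell>\varphi a$. Choose $\ell_1\leq\ell$ with $\ell_1\equiv\ell\pmod a$ and $\varphi a<\ell_1<(\varphi+1)a$. The matrix $J_a$ gives $\nu_1(a,a)=0$. Using rules 1 and 2, (\ref{step}) and $\ell_1<3a$, we obtain
\[
\nu_3(\ell,m)\leq\nu_1(\ell,a)\leq\nu_1(\ell_1,a)\leq3\ell_1-2a-2\leq2\ell+a-2=\ell+m-2.
\]

In the remaining cases $m=2\ell-t$ with $1\leq t<\varphi^{-2}\ell$, and we must show that $\nu_3(\ell,m)\leq3\ell-t-2$. By rule 3,
\begin{equation}\label{middle}
\nu_3(\ell,m)\leq\ell+t+\nu_3(\ell+t,\ell).
\end{equation}

\emph{Case 4: $\ell\geq4t$.} Let $g=\lfloor\ell/2\rfloor$ if $\ell\geq6t$, and $g=\lfloor3\ell/4\rfloor$ otherwise. For either choice $g\geq3t$ and $\ell+t-g>5\ell/12>\varphi^{-2}\ell$. Rules 1 and 4 and the induction hypothesis give
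\[
\nu_3(\ell+t,\ell)\leq\nu_3(\ell+t-g,\ell)\leq2\ell+t-g-2\leq2\ell-2t-2,
\]
and the claim follows from (\ref{middle}).

\emph{Case 5: $\ell\leq4t-1$.} Let $a=m-\ell=\ell-t\leq(3\ell-1)/4$. Suppose first that $\varphi\lfloor\ell/2\rfloor>a$. Then rules 1 and 2, (\ref{step}) and $5t<2\ell$ give
\[
\nu_3(\ell,m)\leq\nu_2(\lfloor\ell/2\rfloor,a)+\nu_2(\lceil\ell/2\rceil,a)\leq5\ell-4a-4=\ell+4t-4\leq3\ell-t-2.
\]
The supposition holds if $\ell$ is even or $\ell\geq11$, since then $\varphi\lfloor\ell/2\rfloor>(3\ell-1)/4$. The other pairs $(\ell,t)$ with $\varphi^2t<\ell\leq4t-1$ are $(3,1)$, $(7,2)$ and $(9,3)$. For $(9,3)$ it holds as well, because $4\varphi>6$. For $(3,1)$ and $(7,2)$ the number $\ell+t$ is a multiple of $\lfloor\ell/2\rfloor$, so $\nu_3(\ell+t,\ell)=0$ and (\ref{middle}) suffices.
\end{proof}

\begin{proposition}\label{smalldiagonal}
Let $1\leq m<v$.
\begin{enumerate}
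\item If $m<(1-\alpha^*)v$, there is a $(v,m)$-matrix with diagonal entries at most $4$.
\item There is always a $(v,m)$-matrix with diagonal entries at most $5$.
\end{enumerate}
In both cases the matrix can be chosen so that its smallest diagonal entry occurs at least twice.
\end{proposition}
\begin{proof}
\begin{enumerate}
\item For $m=1$ take $I_v$. Otherwise let $g=\lfloor m/2\rfloor$, start with $s=v-m$, and subtract $g$ from $s$ as long as $s\geq m$. The resulting $s<m$ satisfies $\varphi^2s>m-s$. Indeed, if nothing was subtracted then this is the hypothesis, and otherwise $s\geq m/2$. By rule 2 and Lemma \ref{pieces},
\[
\nu_4(s,m)\leq\nu_3(s,m-s)\leq m-2.
\]
Take such a piece and append zero rows and columns until there are exactly $m$ null rows. Then add $J_m$ to the principal submatrix on the null rows. This gives an $(s+m,m)$-matrix with diagonal entries at most $4$, at least two of which are $1$. A direct sum with copies of the $(g,m)$-matrix from rule 4 has order $v$.

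\item For $m\leq5$ take $mI_v$. By part 1 we may thus assume $m\geq6$ and $m>(1-\alpha^*)v$, so that $v<1.28m$. Let $v_1=\lceil v/2\rceil$, $v_2=\lfloor v/2\rfloor$ and $m_i=m-v_i$. Then
\[
2\leq m_1\leq m_2\leq v_2,\qquad m_2-m_1\leq1.
\]
Let $g=\lfloor m_1/2\rfloor$, start with $s=v-m_1\geq m_2$, and subtract $g$ as long as $s\geq m_2$. Then $s\geq m_2-s\geq1$, and
\[
\nu_4(s,m_2)\leq\nu_3(s,m_2-s)\leq m_1-2,
\]
because the middle term is $0$ if $m_2-s=1$ and at most $m_2-3$ otherwise. As before, pad the piece to $m_1$ null rows, add $J_{m_1}$ on these, and take the direct sum with $(g,m_1)$-matrices from rule 4 to reach order $v$.

There are now three kinds of rows. The first $s$ have sum $m_2$ and diagonal entry at most $4$. The next $m_1$ have sum $m_1$ and diagonal entry at most $4$. The others have sum $m_1$ and diagonal entry at most $3$. Partition the rows into sets $V_1,V_2$ of sizes $v_1,v_2$, with the first kind in $V_2$ and the second kind in $V_1$. Add $m_2-m_1$ to the diagonal entry of each row of the third kind in $V_2$. Every row in $V_i$ then has sum $m_i$, and the diagonal entries lie between $1$ and $4$, with $1$ occurring at least twice. Adding $J_{v_1}\oplus J_{v_2}$ completes the proof.\qedhere
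\end{enumerate}
\end{proof}

\begin{theorem}\label{upper}
For every $k\geq2$ there exists $\lambda_0$ such that, for all $v\geq k+2$ and all $b$ with $\lambda\geq\lambda_0$, there is a design with loss at most $4$. If moreover $\delta>\alpha^*v+3$, there is a design with loss at most $3$. These designs can be chosen with all replications in $\{r,r+1\}$, and binary if $p\neq1$.
\end{theorem}
\begin{proof}
Let $e=3$ if $\delta>\alpha^*v+3$, and $e=4$ otherwise. There is a $(v,v-\delta+e)$-matrix with diagonal entries at most $e+1$, whose smallest diagonal entry occurs at least twice. For $\delta>e$ this is Proposition \ref{smalldiagonal}, and for $\delta\leq e$ we take $J_v+(e-\delta)I_v$. Put $r_i=r+1$ for $p$ indices and $r_i=r$ for the others. If $p\geq2$, include two rows with smallest diagonal entry among those $p$ indices. Proposition \ref{realize} applies with $c=k+3$, and for $p\neq1$ the largest $u_i$ occurs at least twice.
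\end{proof}

Under these assumptions the bound (\ref{classical}) therefore exceeds the $E$-optimal value by less than $5$.

\subsection{Unequal replications}

For $k\leq4$ it can be better to let many treatments have replication $r-1$. The construction mirrors the familiar dissection of a rectangle into squares by the Euclidean algorithm.

\begin{proposition}\label{euclid}
Fix $k\geq2$, and consider a sequence of parameter sets with $p=0$, $v\to\infty$, $\lambda\to\infty$ and $\delta/v\to\alpha$, where $\alpha$ is irrational. For all but finitely many of them there is a binary design with loss at most $k-1$.
\end{proposition}
\begin{proof}
Let $m=v-\delta+k-1$, so that $m/v\to1-\alpha$. Starting from the pair $(1,1-\alpha)$, repeatedly subtract the smaller entry from the larger. As $\alpha$ is irrational, a finite number $n$ of steps leads to a pair $(x,y)$ with $0<y<x<\alpha/4$. For large $v$, the same $n$ subtractions lead from $(v,m)$ through pairs of positive integers to a pair $(v',m')$ with $m'<v'<(v-m)/4$.

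If $M$ is an $(\ell,a)$-matrix, then $M\oplus J_a$ is an $(\ell+a,a)$-matrix and $M+J_\ell$ is an $(\ell,a+\ell)$-matrix. Both operations preserve the quantity $\tr M-\ell-a$. Start with a $(v',m')$-matrix with diagonal entries at most $5$ and reverse the $n$ steps. We obtain a $(v,m)$-matrix $H$ with diagonal entries at most $n+5$ and
\[
v\leq\tr H\leq v+m+4v'<2v.
\]
Choose $\chi_i\in\{0,1\}$ with $\sum\chi_i=2v-\tr H$, and let $r_i=r+H_{ii}-2+\chi_i$. Then $\sum r_i=vr$. Proposition \ref{realize} applies with $e=k-1$ and the bounded non-negative numbers
\[
u_i=(k-2)(H_{ii}-1)+(k-1)\chi_i.
\]
If $k=2$, these are $0$ or $1$ and have even sum. If $k\geq3$, their sum is at least $v$. In both cases $2\max u_i\leq\sum u_i$ for large $v$, so the design is binary.
\end{proof}

\section{Limits of integer matrices with small entries}\label{limits}

We now show that the numbers $4$, $5$ and $\alpha^*$ in Proposition \ref{smalldiagonal} cannot be improved. Call a subset $X$ of the real Hilbert space $\ell^2$ \emph{integral} if $\ip xy\in\mathbb Z$ for all $x,y\in X$, including $x=y$.

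\begin{lemma}\label{limit}
Consider a sequence of $(v,m)$-matrices with uniformly bounded entries, $v\to\infty$ and $m/v\to\beta>0$. Suppose that all but $o(v^2)$ entries are at most $h$. Then there are an integral set $X$ and a vector $\omega$ in its closed linear span such that
\[
|\omega|^2=1/\beta,\qquad\text{and}\qquad|x|^2\leq h,\quad\ip x\omega=1\quad\text{for all }x\in X.
\]
\end{lemma}
\begin{proof}
Let $C$ bound the entries. The $n$th matrix is the Gram matrix of $v$ vectors in the ball $K=\{x\in\ell^2:|x|^2\leq C\}$. Let $\mu_n$ give mass $1/v$ to each of them. After an orthogonal transformation, the matrix of second moments $\int x_ix_j\,d\mu_n$ is diagonal, with entries $\sigma_1\geq\sigma_2\geq\cdots$. Their sum is at most $C$, so $\sigma_j\leq C/j$. Write $\ip xy_s=\sum_{j\leq s}x_jy_j$. For all $y\in K$ and all $n$,
\begin{equation}\label{tail}
\int\big(\ip xy-\ip xy_s\big)^2\,d\mu_n(x)=\sum_{j>s}\sigma_jy_j^2\leq C^2/s.
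\end{equation}

In the weak topology $K$ is compact and metrizable. So a subsequence of the $\mu_n$ converges to a probability measure $\mu$, and their means $w_n$ converge weakly to the mean $w$ of $\mu$. The functions $\ip xy_s$ are continuous on $K\times K$, they converge pointwise to $\ip xy$, and the error bound (\ref{tail}) is uniform in $n$. Hence the distribution of $\ip xy$ under $\mu_n\times\mu_n$ converges to its distribution under $\mu\times\mu$. For the same reason the distribution of $\ip x{w_n}$ under $\mu_n$, which is concentrated at $m/v$, converges to that of $\ip xw$ under $\mu$. Thus, almost everywhere,
\[
\ip xy\in\mathbb Z,\qquad\ip xy\leq h,\qquad\ip xw=\beta.
\]

The weak and norm topologies on $K$ have the same Borel sets. Let $X$ be the support of $\mu$ in the norm topology, which has measure $1$ by separability. By continuity the three relations hold for all $x,y\in X$, including $x=y$. The vector $w$ lies in the closed span of $X$, and $|w|^2=\int\ip xw\,d\mu=\beta$. Take $\omega=w/\beta$.
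\end{proof}

\begin{lemma}\label{roots}
Let $h\in\{3,4\}$. Let $X$ be an integral set and $\omega$ a vector in its closed span, with $|x|^2\leq h$ and $\ip x\omega=1$ for all $x\in X$. If $|\omega|^2$ is irrational, then $h=4$ and there is a unit vector $f$ such that $X\cup\{f\}$ is integral and $\ip f\omega=1$.
\end{lemma}
\begin{proof}
By Zorn's lemma, $X$ lies in a set $Y$ that is maximal among the integral sets whose elements satisfy $|y|^2\leq h$ and $\ip y\omega=1$. Suppose the conclusion fails. Then $|y|^2\geq h-2$ for all $y\in Y$. We will deduce that $|\omega|^2$ is rational.

Taking limits in one variable at a time shows that the weak closure of $Y$ is integral, and it satisfies the other two conditions as well. So $Y$ is weakly closed, and hence weakly compact. For $f\in Y$ let
\[
U_f=\{y\in Y:\ip yf=|f|^2\}.
\]
By integrality this is a weakly open neighbourhood of $f$ in $Y$, and
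\begin{equation}\label{near}
|y-f|^2=|y|^2-|f|^2\leq2\qquad\text{for }y\in U_f.
\end{equation}
Let $R$ be the set of differences $u$ of elements of $Y$ with $|u|^2\in\{1,2\}$, and let $P$ be the orthogonal projection onto $R^\perp$. By (\ref{near}), $P$ is constant on each $U_f$, so $PY$ is finite by compactness. Since $\omega\perp R$, the vector $\omega=P\omega$ lies in the span of $PY$, and it has inner product $1$ with each element of $PY$.

For $u\in R$, the reflection $y\mapsto y-2\ip yu u/|u|^2$ sends each $y\in Y$ to an integer combination of elements of $Y$. It preserves $|y|^2$, $\ip y\omega$ and $Py$. By maximality it maps $Y$ to itself.

Fix $z\in PY$, and let $O$ be the set of shortest vectors in $\{y\in Y:Py=z\}$. This set is non-empty and weakly compact. By (\ref{near}), $O\cap U_f=\{f\}$ for each $f\in O$, so $O$ is finite. The reflections permute $O$. The average of $O$ is therefore orthogonal to $R$, and so it equals $z$.

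Thus every element of $PY$ is a rational combination of elements of $Y$. A basis of the span of $PY$, chosen from $PY$, has a rational Gram matrix $G$. Then $|\omega|^2$ is the sum of the entries of $G^{-1}$, which is rational.
\end{proof}

\begin{lemma}\label{descent}
Let $h\in\{3,4\}$, let $T$ be an integral set, and let $q\neq0$ lie in its closed span. Suppose that every $t\in T$ satisfies $\ip tq\in\mathbb Z$ and $|t|^2\leq h$, and that $|t|^2\leq3$ whenever $\ip tq=0$. If $|q|^{-2}>h-\varphi^{-2}$, then $|q|^2$ is rational.
\end{lemma}
\begin{proof}
Some $t\in T$ is not orthogonal to $q$. Every such $t$ satisfies
\[
h\geq|t|^2\geq\ip tq^2|q|^{-2}>\ip tq^2(h-\varphi^{-2}),
\]
so $\ip tq=\pm1$ and $|t|^2=h$. After changing signs in $T$ we may assume that the inner product is always $1$. Then
\[
t=q/|q|^2+q',\qquad q'\perp q,\qquad|q'|^2=h-|q|^{-2}<\varphi^{-2}.
\]
The squared distance between two such vectors $t$ is an even integer smaller than $4\varphi^{-2}<2$. Hence $t$ is unique.

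Let $T'=T\setminus\{t\}$, which is orthogonal to $q$. We can write $q=ct+u$ with $u$ in the closed span of $T'$. Taking the inner product with $q$ gives $c=|q|^2$, and so $u=-|q|^2q'$. Also $\ip{t'}{q'}=\ip{t'}t\in\mathbb Z$ for $t'\in T'$. Since $\varphi^2=3-\varphi^{-2}$, either $q'=0$ or the pair $(T',q')$ satisfies the hypotheses of the lemma with $h=3$.

If this step could be repeated indefinitely, the squared lengths would form an infinite sequence in $(0,\varphi^{-2})$ with $z_{i+1}=3-1/z_i$. Such a sequence stays above $1/3$, and it decreases because $z^2-3z+1>0$ on this interval. Its limit would be a root of $z^2-3z+1$ smaller than $\varphi^{-2}$, and there is no such root. So the zero vector is reached after finitely many steps. Working backwards, $|q|^2$ is rational.
\end{proof}

For $\alpha\neq\alpha^*$ define
\[
e^*(\alpha)=\begin{cases}3&\text{if }\alpha>\alpha^*,\\4&\text{if }\alpha<\alpha^*.\end{cases}
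\]

\begin{proposition}\label{largeentries}
Let $\alpha\in(0,1)$ be irrational and different from $\alpha^*$. Consider a sequence of $(v,m)$-matrices with uniformly bounded entries, $v\to\infty$ and $m/v\to1-\alpha$. Then the proportion of entries greater than $e^*(\alpha)$ has a positive lower limit.
\end{proposition}
\begin{proof}
Otherwise Lemma \ref{limit} applies to a subsequence with $h=e^*(\alpha)$. It gives $X$ and $\omega$ for which $|\omega|^2=1/(1-\alpha)$ is irrational. By Lemma \ref{roots} we have $h=4$, so $\alpha<\alpha^*$, and there is a unit vector $f$ as in that lemma. Project onto $f^\perp$ and put
\[
q=\omega-f,\qquad T=\{x-\ip xf f:x\in X\}.
\]
The set $T$ is integral and $q$ lies in its closed span. The element $t$ obtained from $x$ satisfies $\ip tq=1-\ip xf$ and $|t|^2=|x|^2-\ip xf^2$. In particular $|t|^2\leq4$, and $|t|^2\leq3$ if $\ip tq=0$. Finally $|q|^2=\alpha/(1-\alpha)$, so
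\[
|q|^{-2}=\frac1\alpha-1>2+\varphi=4-\varphi^{-2}.
\]
By Lemma \ref{descent}, $\alpha$ is rational, which is a contradiction.
\end{proof}

\section{$E$-optimal and $E$-best equireplicate BIBD-extended designs}\label{optimal}

In this section $p=0$. Given $k$, $v$ and $\lambda\geq1$, call $\delta\in\{0,\ldots,v-2\}$ \emph{admissible} if $r=(\lambda(v-1)+\delta)/(k-1)$ and $b=vr/k$ are integers. There are at least $\lfloor(v-1)/(k(k-1))\rfloor$ admissible values.

\begin{proposition}\label{sequences}
Fix $k\geq2$. Consider a sequence of parameter sets with $p=0$, $v\to\infty$, $\lambda\to\infty$ and $\delta/v\to\alpha$, where $\alpha$ is irrational and $\alpha\neq\alpha^*$. After discarding finitely many terms, the following hold.
\begin{enumerate}
\item The least loss of any design is $\min\{k-1,e^*(\alpha)\}$.
\item The least loss of an equireplicate design is $e^*(\alpha)$.
\item RGDs exist, and their least loss tends to infinity.
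\end{enumerate}
The minima in parts 1 and 2 are attained by binary designs.
\end{proposition}
\begin{proof}
Theorem \ref{upper} and Proposition \ref{euclid} give binary designs whose losses are at most the values in parts 1 and 2. It remains to prove the lower bounds and part 3.
\begin{enumerate}
\item Let $e=\min\{k-1,e^*(\alpha)\}$, and suppose that along a subsequence there are designs $d$ with $\varepsilon(d)<e$. By Lemma \ref{dictionary}, $H=H_e(d)$ is a positive definite $(v,m)$-matrix with $m/v\to1-\alpha$ and
\[
1\leq H_{ii}\leq e+1+(k-1)(r_i-r).
\]
Let $S=\{i:r_i<r\}$. As $e\leq k-1$, every $i\in S$ has $r_i=r-1$ and $H_{ii}=1$. The principal submatrix on $S$ is positive definite with integer entries, so it is the identity. Evaluating the quadratic form of $H-(m/v)J_v$ at the indicator vector of $S$ gives $|S|\leq v/m$.

The average replication is $r$, so $\sum_i|r_i-r|=2|S|$ is bounded. The entries of $H$ are therefore uniformly bounded, and all but a bounded number of its diagonal entries are at most $e+1$. If $i\neq j$ and $H_{ii},H_{jj}\leq e+1$, then positive definiteness gives $H_{ij}\leq e$. So only $O(v)$ entries exceed $e^*(\alpha)$, contrary to Proposition \ref{largeentries}.

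\item Let $e=e^*(\alpha)$. If $d$ is equireplicate and $\varepsilon(d)<e$, then $H_e(d)$ is positive definite with diagonal entries at most $e+1$. Its off-diagonal entries are then at most $e$. By Proposition \ref{largeentries} this can happen only finitely often.

\item The number $v\delta=bk(k-1)-\lambda v(v-1)$ is even, so there is a simple $\delta$-regular graph on $v$ vertices. Adding $\lambda$ edges between every pair of vertices gives a divisible multigraph, and Lemma \ref{decomposition} provides an RGD. If an RGD $d$ has loss at most a fixed integer $e$, then $H_e(d)$ is a $(v,v-\delta+e)$-matrix with diagonal $e+1$ and off-diagonal entries $0$ or $1$. By Proposition \ref{largeentries} this too can happen only finitely often.\qedhere
\end{enumerate}
\end{proof}

The growth in part 3 also follows, with an explicit rate, from \cite[Theorem 1.6]{JMTZ25}.

\begin{theorem}\label{main}
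For $k\geq2$ and $0<\eta<1/4$ there exists $n_0$ such that, for all $v\geq n_0$ and $\lambda\geq n_0$, the following hold for all but at most $\eta v$ of the admissible values of $\delta$.
\begin{enumerate}
\item Among all designs with $v$ treatments in $b$ blocks of size $k$,
\[
\max\rho(d)=\lambda v+\delta-\min\{k-1,e^*(\delta/v)\}.
\]
\item Among the equireplicate ones, $\max\rho(d)=\lambda v+\delta-e^*(\delta/v)$.
\item RGDs exist, and each of them has $\rho(d)<\lambda v+\delta-1/\eta$.
\end{enumerate}
Both maxima are attained by binary designs.
\end{theorem}
\begin{proof}
Let $Z_n\subseteq[0,1]$ be the closure of the set of ratios $\delta/v$ of those admissible parameter sets with $v,\lambda\geq n$ for which one of the assertions fails. Every point of $Z=\bigcap_nZ_n$ is a limit of such ratios with $v,\lambda\to\infty$. By Proposition \ref{sequences}, $Z\subseteq\mathbb Q\cup\{\alpha^*\}$.

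So $Z$ is compact and countable, and it can be covered by a finite number $s$ of open intervals of total length less than $\eta/2$. The sets $Z_n$ are compact and decreasing, so these intervals cover $Z_n$ for some $n$. For $v,\lambda\geq n$ there are then at most $\eta v/2+s$ exceptional values of $\delta$. Take $n_0\geq\max\{n,2s/\eta\}$.
\end{proof}

For $k\geq5$ the proof does not need Proposition \ref{euclid}. In that case the condition $\lambda\geq n_0$ can be replaced by a lower bound on $\lambda$ that depends only on $k$.

Some exceptions are unavoidable, since for example $\delta=0$ gives a BIBD with loss $0$. Our compactness argument gives neither a list of the exceptional $\delta$ nor a value for $n_0$. For $p\neq0$ we have only the bounds of (\ref{classical}) and Theorem \ref{upper}.

The optimal designs look quite different from those found for $v\leq15$. Along any sequence as in Proposition \ref{sequences}, Lemma \ref{dictionary} and Proposition \ref{largeentries} show that equireplicate designs with bounded loss have a positive proportion of their concurrences at most $\lambda-3$. If $\alpha<\alpha^*$, a positive proportion are at most $\lambda-4$. We end with the consequence for the conjecture of John and Mitchell.

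\begin{corollary}
For the non-exceptional parameter sets of Theorem \ref{main}, RGDs exist and none of them is $E$-optimal. For these parameter sets there is an equireplicate $E$-optimal design if and only if $k\geq5$, or $k=4$ and $\delta/v>(7-\sqrt5)/22$.
\end{corollary}
\begin{proof}
The first statement follows from parts 1 and 3, since $1/\eta>4$. The maxima in parts 1 and 2 agree exactly when $k-1\geq e^*(\delta/v)$.
\end{proof}

\end{document}
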